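\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}

\title{Local Chaos in Deep Neural Networks: A Proof by One Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li proved in 2018 that a deep neural network (DNN) with hyperbolic tangent activation can have an arbitrarily large maximum Lyapunov exponent. That proof builds the state and a tangent vector together, and keeps them linearly independent by B\'ezout's theorem or by an irrationality argument. We replace it with one explicit formula for the layers, verified by one substitution and one differentiation. The formula works in every dimension, for every input and along every prescribed trajectory, and it gives all the exponents exactly. It also proves Li's companion theorem for rectified linear units (ReLU). If biases are forbidden, a determinant gives the required growth along every trajectory that avoids the origin, in dimension two or more. We also give a short proof of Li's lower bound on the Vapnik--Chervonenkis (VC) dimension.
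\end{abstract}

\section{Introduction}
A deep neural network (DNN) composes many maps of the same form, so its depth can be read as time. Its sensitivity to the input is then measured by Lyapunov exponents. Such sensitivity has been studied for large random recurrent networks \cite{Sompolinsky,Clark}, random feedforward networks \cite{Poole} and trained classifiers \cite{Storm}, and chaos has been proved for a recurrent network of two neurons \cite{Wang}.

The central theorem of Li \cite[Theorem 2]{Li} states that the parameters and the input of a $\tanh$ DNN can be chosen to make the maximum Lyapunov exponent arbitrarily large. Li gives two planar constructions, both with zero biases. In one the state moves on a circle, and in the other it runs through rational points of a compact set. Each weight matrix must move the state and also stretch the current tangent vector, so these two vectors must stay linearly independent at all depths. This is arranged by B\'ezout's theorem in the first construction and by an irrational initial slope in the second. We know of no later proof written for this theorem.

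In this paper no tangent vector is followed. The value and the derivative of an affine map at a point can be chosen independently. Thus, given $p\in\mathbb{R}$, $|q|<1$ and $a>0$, the single neuron
\begin{equation}\label{eq:neuron}
x\longmapsto\tanh\left(\artanh q+\frac{a\,(x-p)}{1-q^2}\right)
\end{equation}
sends $p$ to $q$ with derivative $a$. A chain of $t$ such neurons visits any states we choose and has derivative $a^t$. Running one chain in each coordinate proves the theorem.

Two earlier ideas are close to this one. The first is the case $p=q=0$ of (\ref{eq:neuron}), the classical instability of the origin under $x\mapsto\tanh(ax)$ for $a>1$; see \cite[Sec.~3]{Dave} and \cite[Sec.~4.1]{Grohs} for recent treatments of these fixed points. That example already settles Li's statement if a network resting at the zero input is accepted as a witness. We claim neither to have found that example nor to shorten it. It says nothing about the nonzero inputs and moving states to which Li's proof is devoted, and our point is that these cost no more. The second idea is to assign Lyapunov exponents by designing the Jacobian one step at a time, as in the feedback method of Chen and Lai \cite{ChenLai}. In a DNN the layer's own parameters do this without an added controller.

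Section \ref{sec:model} fixes the model. Section \ref{sec:chaos} states the results on chaos, Section \ref{sec:vc} treats the VC-dimension, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices and use only calculus and linear algebra. Appendix \ref{app:tanh} alone proves Li's main theorem.

\section{System Model}\label{sec:model}
We use the model of \cite{Li}.

\subsection{Structure of DNN}
The input is $\mathbf{x}_0\in[-1,1]^d$, and layer $t$ computes
\begin{equation}
\mathbf{x}_t=T_t(\mathbf{x}_{t-1})=\phi(\mathbf{W}_t\mathbf{x}_{t-1}+\mathbf{b}_t).
\end{equation}
Here $\mathbf{W}_t$ is a real $d\times d$ matrix and $\mathbf{b}_t\in\mathbb{R}^d$ is the bias. The activation $\phi$ is either $\tanh$ or $\ReLU(h)=\max\{h,0\}$. Scalar functions act on vectors coordinatewise. A classifier with $D$ layers outputs the sign of an affine function of $\mathbf{x}_D$.

\subsection{Dynamical System Modeling}
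An infinite sequence of layers $T_1,T_2,\ldots$, which may differ from one another, is what \cite{Li} calls the random dynamics of the DNN. In the theorems considered here the sequence is designed, so no probability is involved. We call $\mathbf{x}_0,\mathbf{x}_1,\ldots$ the trajectory of the input. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

\section{Lyapunov Exponents and Chaos}\label{sec:chaos}
After defining the exponents, we treat the two activations and then networks without biases.

\subsection{Lyapunov Exponent}
Let $\mathbf{J}_t$ be the Jacobian matrix of $T_t\circ\cdots\circ T_1$ at the input $\mathbf{x}_0$. By the chain rule,
\begin{equation}\label{eq:chain}
\mathbf{J}_t=T_t'(\mathbf{x}_{t-1})\cdots T_2'(\mathbf{x}_1)\,T_1'(\mathbf{x}_0),
\end{equation}
where $T_s'$ is the Jacobian matrix of $T_s$.

\begin{definition}[\cite{Li}]
The Lyapunov exponents $\lambda_1\geq\cdots\geq\lambda_d$ at $\mathbf{x}_0$ are the base-2 logarithms of the eigenvalues of
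\begin{equation}\label{eq:L}
\mathbf{L}=\lim_{t\to\infty}(\mathbf{J}_t\mathbf{J}_t^T)^{1/t},
\end{equation}
provided that the limit exists.
\end{definition}

In that case $\lambda_1=\lim_t\frac{2}{t}\log_2\|\mathbf{J}_t\|$. The factor 2 comes from Li's normalization.

\subsection{Local Chaos along a Prescribed Trajectory}

\subsubsection{Hyperbolic Tangent Function}
Every hidden state of a $\tanh$ network lies in $(-1,1)^d$. The following theorem, proved in Appendix \ref{app:tanh}, puts no other restriction on the trajectory.

\begin{theorem}\label{thm:tanh}
Let $d\geq1$ and $a>0$. Let $\mathbf{p}_0\in[-1,1]^d$ and $\mathbf{p}_1,\mathbf{p}_2,\ldots\in(-1,1)^d$ be arbitrary. There is a $\tanh$ DNN in which the input $\mathbf{p}_0$ satisfies
\begin{equation}\label{eq:goal}
\mathbf{x}_t=\mathbf{p}_t,\qquad \mathbf{J}_t=a^t\mathbf{I}\qquad(t\geq1).
\end{equation}
The limit (\ref{eq:L}) exists, and $\lambda_1=\cdots=\lambda_d=2\log_2a$.
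\end{theorem}

Taking $a$ large gives \cite[Theorem 2]{Li}.

\begin{remark}
The formula (\ref{eq:layer}) for the layers shows that the parameters are bounded in $t$ when the trajectory stays in a compact subset of $(-1,1)^d$. When the trajectory is constant, all layers are identical.
\end{remark}

\begin{remark}
As in \cite{Li}, chaos here means a positive exponent at a particular input. This explains why the case $d=1$ is compatible with the negative exponents in Li's scalar simulations. For $d=1$ the map $F_t=T_t\circ\cdots\circ T_1$ is monotone with values in $(-1,1)$, so $\int|F_t'|\leq2$. Hence $\sum_t t^{-2}|F_t'|$ is finite almost everywhere, and almost no input has a positive exponent.
\end{remark}

\subsubsection{ReLU Function}
A ReLU network can separate nearby inputs merely by sending them to infinity. Li therefore measures, for $d=2$, the sensitivity of the angle $\theta_t=\arctan(x_{t2}/x_{t1})$. Appendix \ref{app:relu} applies the same construction to this quantity.

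\begin{theorem}\label{thm:relu}
Let $d\geq1$, $a>0$, $\mathbf{p}_0\in[-1,1]^d$ and $\mathbf{p}_1,\mathbf{p}_2,\ldots\in(0,\infty)^d$. There is a ReLU DNN in which the input $\mathbf{p}_0$ satisfies (\ref{eq:goal}). If $d=2$, then at this input
\begin{equation}\label{eq:angle}
\|\nabla_{\mathbf{x}_0}\theta_t\|=a^t/\|\mathbf{p}_t\|\qquad(t\geq1).
\end{equation}
\end{theorem}

For $a=2$ and $\mathbf{p}_t=(1,1)$, the right side is $2^t/\sqrt2$. It exceeds any given constant at a finite depth, which is the assertion of \cite[Theorem 3]{Li}.

\subsection{Local Chaos without Biases}
Li's theorem allows biases, but Li's two constructions do not use them. They give an exponential lower bound for $\|\mathbf{J}_t\|$, with an arbitrarily large base, along special trajectories that avoid the origin. Appendix \ref{app:nobias} proves this bound along all trajectories that avoid the origin, again without following a tangent vector.

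\begin{theorem}\label{thm:nobias}
In the setting of Theorem \ref{thm:tanh}, suppose that $d\geq2$ and $\mathbf{p}_t\neq\mathbf{0}$ for all $t\geq0$. There is a $\tanh$ DNN with all biases zero in which the input $\mathbf{p}_0$ satisfies $\mathbf{x}_t=\mathbf{p}_t$ and $\|\mathbf{J}_t\|\geq a^t$ for all $t\geq1$. In particular,
\begin{equation}
\liminf_{t\to\infty}\frac2t\log_2\|\mathbf{J}_t\|\geq2\log_2a.
\end{equation}
\end{theorem}

\begin{remark}
Like the estimate in \cite{Li}, this bounds the growth rate without establishing the convergence in (\ref{eq:L}). Theorem \ref{thm:tanh} does establish that convergence.
\end{remark}

\section{Capability of Generalization}\label{sec:vc}
This section is independent of the preceding one.

\begin{definition}
A class of binary classifiers shatters a finite set if it realizes every labeling of that set. Its VC-dimension $d_{VC}$ is the supremum of the sizes of the sets it shatters.
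\end{definition}

Li's lower bound \cite[Theorem 7]{Li} is proved for planar $\tanh$ networks, using the curvature of lines under $\artanh$, a lemma on convex sets and a sequence of affine deformations. Appendix \ref{app:vc} obtains it from one explicit layer per additional sample.

\begin{theorem}\label{thm:vc}
For $d\geq2$, the $\tanh$ classifiers with $D$ layers have $d_{VC}\geq D+3$.
\end{theorem}

\begin{remark}
The proof uses one neuron in its nearly linear range and one near saturation. This device is standard; see Koiran and Sontag \cite{KoiranSontag}. The condition $d\geq2$ is necessary, because a scalar network is monotone and cannot shatter three points.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
The weights of a layer can fix its Jacobian while the bias fixes the next state. This proves Li's theorems on local chaos for both activations, with exact exponents along prescribed trajectories. Without biases, it is enough to fix the determinant of each layer. Li's mean field criterion for Gaussian weights and the bounds based on entropy are separate statements, which we have not addressed.

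\appendices

\section{Proof of Theorem \ref{thm:tanh} (Hyperbolic Tangent)}\label{app:tanh}
\begin{IEEEproof}
For $t\geq1$, the Jacobian of $\tanh$ at $\artanh\mathbf{p}_t$ is the invertible matrix $\mathbf{S}_t=\diag(1-p_{t1}^2,\ldots,1-p_{td}^2)$. Take the layers
\begin{equation}\label{eq:layer}
T_t(\mathbf{x})=\tanh\left(\artanh\mathbf{p}_t+a\mathbf{S}_t^{-1}(\mathbf{x}-\mathbf{p}_{t-1})\right).
\end{equation}
Then $T_t(\mathbf{p}_{t-1})=\mathbf{p}_t$ and $T_t'(\mathbf{p}_{t-1})=\mathbf{S}_t\,a\mathbf{S}_t^{-1}=a\mathbf{I}$. By (\ref{eq:chain}), $\mathbf{J}_t=a^t\mathbf{I}$, so $(\mathbf{J}_t\mathbf{J}_t^T)^{1/t}=a^2\mathbf{I}$ for every $t$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:relu} (ReLU)}\label{app:relu}
\begin{IEEEproof}
Take
\begin{equation}
T_t(\mathbf{x})=\ReLU\left(\mathbf{p}_t+a(\mathbf{x}-\mathbf{p}_{t-1})\right).
\end{equation}
Since $\ReLU$ is the identity near $\mathbf{p}_t$, we have $T_t(\mathbf{p}_{t-1})=\mathbf{p}_t$ and $T_t'(\mathbf{p}_{t-1})=a\mathbf{I}$. This gives (\ref{eq:goal}). For $d=2$, the chain rule gives $\nabla_{\mathbf{x}_0}\theta_t=a^t(-p_{t2},p_{t1})/\|\mathbf{p}_t\|^2$, and (\ref{eq:angle}) follows.
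\end{IEEEproof}

\section{Proof of Theorem \ref{thm:nobias} (Zero Biases)}\label{app:nobias}
\begin{IEEEproof}
Since $d\geq2$, any nonzero vector is the first column of a matrix with any prescribed nonzero determinant: extend the vector to a basis and rescale the last column. Let $\mathbf{S}_t$ be as in Appendix \ref{app:tanh}. Choose $\mathbf{B}_t$ with first column $\mathbf{p}_{t-1}$ and determinant $1$. Choose $\mathbf{C}_t$ with first column $\artanh\mathbf{p}_t$ and determinant $a^d/\det\mathbf{S}_t$.

The layer $T_t(\mathbf{x})=\tanh(\mathbf{C}_t\mathbf{B}_t^{-1}\mathbf{x})$ sends $\mathbf{p}_{t-1}$ to $\mathbf{p}_t$. Its Jacobian there is $\mathbf{S}_t\mathbf{C}_t\mathbf{B}_t^{-1}$, which has determinant $a^d$. Hence $\|\mathbf{J}_t\|^d\geq|\det\mathbf{J}_t|=a^{dt}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:vc} (VC-dimension)}\label{app:vc}
\begin{IEEEproof}
We may take $d=2$, setting any other coordinates to zero. Let $n=D+3$ and take the inputs $(3^{i-n},9^{i-n})$, $i=1,\ldots,n$. Fix labels $s_1,\ldots,s_n\in\{-1,1\}$. We show for $k=3,\ldots,n$ that $k-3$ layers can map the inputs to points $(u_i,v_i)$ such that
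\begin{itemize}
\item[(i)] $u_1>0$ and $u_{i+1}>2u_i$ for all $i<n$;
\item[(ii)] some affine function $f$ has $s_if(u_i,v_i)>0$ for all $i\leq k$.
\end{itemize}
The case $k=n$ proves the theorem.

For $k=3$, (i) is clear. The first three inputs lie on a parabola and are not collinear, so an affine function can take the values $s_1,s_2,s_3$ on them. This gives (ii).

Suppose that (i) and (ii) hold for some $k<n$. Append the layer
\begin{equation}
(u,v)\longmapsto(\bar u,\bar v)=\big(\tanh(\epsilon u),\ \tanh(Kf(u,v))\big).
\end{equation}
As $\epsilon\downarrow0$ we have $\bar u_{i+1}/\bar u_i\to u_{i+1}/u_i>2$, so a small $\epsilon>0$ preserves (i). By (ii), a large $K$ gives $s_i\bar v_i>\frac12$ for all $i\leq k$. Put
\begin{equation}
\bar f(\bar u,\bar v)=\bar v+s_{k+1}\frac{\bar u}{2\bar u_k}.
\end{equation}
For $i\leq k$ we have $0<\bar u_i\leq\bar u_k$, so $s_i\bar f(\bar u_i,\bar v_i)>\frac12-\frac12=0$. For $i=k+1$ we have $|\bar v_i|<1$ and $\bar u_i>2\bar u_k$, so $s_i\bar f(\bar u_i,\bar v_i)>-1+1=0$. Thus (ii) holds for $k+1$.
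\end{IEEEproof}

\end{document}
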